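# Bracketing central limit theorems for complex sampling: a counterexample under bounded design effects, and a short proof under lower-tail bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lumley stated a Donsker theorem for complex samples from an iid population, under a bracketing-entropy condition and a bound on design effects. We show that the statement is false. It fails for the empirical distribution function, under a design that depends on the population and has every design effect equal to one. We then prove a corrected theorem under the same entropy condition. It assumes a pointwise central limit theorem for all square-integrable functions, and a sub-Gaussian lower tail for nonnegative functions. The proof is short and uses no truncation, and it includes Ossiander's theorem. The original statement is recovered for nondegenerate classes when the sample is drawn independently of the population and no single weight is asymptotically important.

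**Keywords and phrases:** Donsker theorem, survey sampling, design effect, bracketing entropy, one-sided chaining.

## 1. Introduction

Large-sample theory for survey estimators often needs the Horvitz–Thompson empirical process to converge uniformly over a class of functions. For iid data, Ossiander [9] showed that a finite bracketing entropy integral is enough. In a survey the design makes the observations dependent, and a further condition is required.

Breslow and Wellner [2] treated stratified sampling, and Boistard, Lopuhaä and Ruiz-Gazen [1] treated distribution functions under bounds on higher-order inclusion correlations. Varron [15] proved a bracketing theorem for random weights given which the data are iid. Han and Wellner [5] stated a general theorem, to which Popov [13] recently gave a counterexample. Popov repaired it by assuming a sub-Gaussian design, and Han [4] by bounding a coefficient of conditional dependence. Both repairs cover countable Donsker classes and keep the inclusion probabilities away from zero. To yield a bracketing theorem, both need Ossiander's theorem as an input.

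Lumley [7, Theorem 3] proposed a condition that involves only variances: the design effects for differences of functions in the class should be bounded. **That theorem is false, so it has no proof at its stated strength.** The argument in [7] uses a comparison of variances, one function at a time, to compare second moments of suprema. Theorem 2 below shows that this step cannot be repaired. Like the examples in [13, 4], it hides a narrow spike in the process. Those examples have unbounded design effects, whereas ours has the first- and second-order inclusion probabilities of Bernoulli sampling. Chen [3] shows that these probabilities do not determine asymptotic normality. In our example normality holds for every function, and only tightness fails.

Theorem 3 is the corrected result. It keeps the entropy condition and needs no fourth moment. It replaces the design-effect bound by a lower-tail bound, and it asks for pointwise normality outside the class as well as inside. Neither change can simply be omitted.

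The proof rests on one observation. If a function is approached from above by decreasing upper brackets, every link in the chain has the same sign. An upper bound on the process then needs only *lower* tails of nonnegative functions, and for independent sums those are sub-Gaussian under a second moment alone. This removes the adaptive truncation used in [9, 12, 14], and with it both maximal inequalities quoted in [7]. Chaining with nested brackets is standard, and the lower-tail inequality can be found in Maurer [8]. We have not found this way of combining them in the literature.

Section 2 proves the two theorems. Section 3 verifies the lower-tail bound for two families of designs, and shows what design effects alone can deliver.

## 2. Theorems and Proofs

The population $X_1,\dots,X_N$, with $N=N_n$, is iid from $P$. A sample of expected size $n$ is drawn by a design that may depend on the population. Let $R_i$ indicate that unit $i$ is sampled. Let $\pi_i>0$ and $\pi_{ij}>0$ be the inclusion probabilities given the population. The process studied in [7] is

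$$
\mathbb G f=\mathbb G_n^\pi f=\sum_{i=1}^N w_i\{f(X_i)-Pf\},\qquad w_i=\frac{\sqrt n\,R_i}{N\pi_i}\ge 0 .
$$

It is linear in $f$ and has mean zero. The design effect of $f$ is $\operatorname{var}[\mathbb Gf]/\operatorname{var}_Pf$.

Write $\|\cdot\|$ for the $L_2(P)$ norm. A bracket $[a,b]$, with $a,b\in L_2(P)$, is the set of $f$ such that $a\le f\le b$ pointwise. Its size is $\|b-a\|$. Let $N_{[]}(\epsilon)$ be the least number of brackets of size at most $\epsilon$ that cover the class $\mathcal F$. The entropy condition is

$$
\int_0^1\sqrt{\log N_{[]}(\epsilon)}\,d\epsilon<\infty. \tag{1}
$$

Weak convergence always means convergence in $\ell^\infty(\mathcal F)$ to a tight limit.

Theorem 3 of [7] asserts weak convergence to a mean-zero Gaussian process under (1) and three further hypotheses:

- $\mathbb Gf$ has a mean-zero normal limit for each $f\in\mathcal F$ (Assumption D);
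- $\mathcal F$ has an envelope with a finite fourth moment (Assumption P);
- the design effects are uniformly bounded on $\mathcal F_\delta=\{f-g: f,g\in\mathcal F,\ \operatorname{var}_P(f-g)\le\delta^2\}$.

The display for Assumption D in [7] omits the factor $1/\pi_i$. Our counterexamples satisfy it with or without that factor.

The corrected theorem uses the following two assumptions.

**Assumption D⁺** For every $f\in L_2(P)$, $\mathbb Gf\xrightarrow{d}N(0,\sigma_f^2)$ for some $\sigma_f\ge0$.

**Assumption L** There are nonnegative random variables $V_n=O_p(1)$ such that, for all $n$, all $t\ge1$ and all nonnegative $h\in L_2(P)$,

$$
\Pr\big(\mathbb Gh<-tV_n\|h\|\big)\le e^{-t^2}.
$$

By linearity and the Cramér–Wold device, D⁺ gives finite-dimensional convergence. The only empirical-process result we quote is the usual tightness criterion.

**Proposition 1** (van der Vaart and Wellner [14, Theorems 1.5.4 and 1.5.6])**.** *Let $Z_n$ be processes on $\mathcal F$ with bounded paths, whose finite-dimensional distributions converge. Suppose that for all $\epsilon,\eta>0$ there is a finite partition $\{\mathcal F_j\}$ of $\mathcal F$ with*

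$$
\limsup_{n\to\infty}{\Pr}^*\Big(\max_j\sup_{f,g\in\mathcal F_j}|Z_nf-Z_ng|>\epsilon\Big)<\eta .
$$

*Then $Z_n$ converges weakly.* □

We begin with the counterexample.

**Theorem 2.** *Let $P$ be uniform on $[0,1]$, let $\mathcal F=\{1_{[0,t]}:0\le t\le1\}$, and let $N=2n$. There is a sequence of designs such that:*

*(i) $\pi_i=1/2$ and $\pi_{ij}=1/4$ for all $i\ne j$;*

*(ii) $\operatorname{var}[\mathbb Gf]=\operatorname{var}_Pf$ and $\mathbb Gf\xrightarrow{d}N(0,\operatorname{var}_Pf)$ for every $f\in L_2(P)$;*

*(iii) $\mathbb G$ does not converge weakly.*

This class has envelope 1 and $N_{[]}(\epsilon)\le\lceil\epsilon^{-2}\rceil$, so every hypothesis of [7, Theorem 3] holds.

*Proof.* We construct the design for $N=m^2$ with $m=4^k$, $k\ge1$. For other $N$ use Bernoulli sampling, which satisfies (i) and (ii).

Take the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere, and let $H$ be its $k$th Kronecker power. This is a regular Hadamard matrix: it is $m\times m$ with entries $\pm1$, its columns are orthogonal, and every row sums to $\sqrt m$. Permute the columns so that the first row begins with $m/2$ entries equal to $+1$.

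Sort the population as $X_{(1)}<\dots<X_{(N)}$ and cut it into $m$ consecutive strata of $m$ units. For each stratum $j$, choose a uniformly random row of $H$ and a fair sign $s_j$. These choices are independent of each other and of the population. Multiply the row by $s_j$ and assign its entries, in order, to the units of the stratum. Write $\xi_r$ for the sign given to $X_{(r)}$, and sample the units with $\xi_r=1$.

The $\xi_r$ have mean zero. They are uncorrelated, by orthogonality within strata and independence between strata. This gives (i). For $Pf=0$,

$$
\sqrt2\,\mathbb Gf=\frac1m\sum_i f(X_i)+\frac1m\sum_r\xi_rf(X_{(r)}).
$$

Given the population, the second term has mean zero and variance $N^{-1}\sum_i f(X_i)^2$. Hence $\operatorname{var}[\mathbb Gf]=Pf^2$.

Suppose also that $f$ is Lipschitz. In the second term, replace $f(X_{(r)})$ by $f(j/m)$ throughout stratum $j$. The error has conditional variance tending to zero in probability, by the Glivenko–Cantelli theorem. The signs in stratum $j$ sum to $s_j\sqrt m$, so the term becomes $m^{-1/2}\sum_js_jf(j/m)$. This is independent of the first term, and each converges to $N(0,Pf^2)$. Lipschitz functions are dense in $L_2(P)$, so the variance identity extends the limit to every $f$. This proves (ii).

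With probability $1-(1-1/m)^m\ge1/2$, some stratum receives the first row. Condition on this event, and let $j$ be the first such stratum. Put $r=(j-1)m$ and $I=(X_{(r)},X_{(r+m/2)}]$, with $X_{(0)}=0$. The interval $I$ contains exactly $m/2$ units, all with sign $s_j$. Since $j$ is independent of the population, the length $|I|$ is $\mathrm{Beta}(m/2,\,N+1-m/2)$, and so $m|I|\to1/2$ in probability. Also $|\sum_r\xi_r|\le m^{3/2}$. Therefore

$$
\mathbb G1_I=\frac{1}{m\sqrt2}\Big\{\frac m2(1+s_j)-|I|\Big(m^2+\sum_r\xi_r\Big)\Big\}=\frac{s_j}{2\sqrt2}+o_p(1).
$$

So, with limiting probability at least $1/2$, the path has an increment exceeding $1/3$ in absolute value over an interval of vanishing length. By (ii), a weak limit could only be the Brownian bridge. Its paths are continuous, so the portmanteau theorem gives a contradiction. □

We now state the corrected theorem.

**Theorem 3.** *If $\mathcal F$ satisfies (1) and Assumptions D⁺ and L hold, then $\mathbb G_n^\pi$ converges weakly to a mean-zero Gaussian process indexed by $\mathcal F$.*

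*Proof.* For each $k\ge1$, cover $\mathcal F$ by $B_k=N_{[]}(2^{-k})$ brackets of size at most $2^{-k}$. Assign to each $f$ one bracket $[a_kf,b_kf]$ that contains it. Put

$$
t_k=\sqrt{k+\log(B_1\cdots B_k)},\qquad r_q=\sum_{k>q}2^{1-k}t_k .
$$

By (1), $\sum_k2^{-k}\sqrt{\log B_k}<\infty$. Since $t_k\le\sqrt k+\sum_{j\le k}\sqrt{\log B_j}$, it follows that $r_q\to0$. It also follows that $\log B_q=o(4^q)$.

*The chain.* Fix $q$, and for $k\ge q$ let $u_kf=\min(b_qf,\dots,b_kf)$. These functions decrease with $k$, lie above $f$, and satisfy $\|u_kf-f\|\le2^{-k}$. For $k>q$, the link $d_kf=u_{k-1}f-u_kf$ is therefore **nonnegative** and has norm at most $2^{1-k}$. As $f$ varies there are at most $B_1\cdots B_k$ such links. By L and a union bound, outside an event of probability at most $\sum_{k>q}e^{-k}\le e^{-q}$,

$$
-\mathbb G d_kf\le 2^{1-k}t_kV_n\qquad\text{for all }k>q\text{ and all }f\in\mathcal F .
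$$

The weights are nonnegative and $f\le u_Kf$, so $\mathbb G(f-u_Kf)\le2^{-K}\sum_iw_i$. Off the exceptional event, then,

$$
\mathbb Gf-\mathbb Gb_qf=-\sum_{k=q+1}^K\mathbb Gd_kf+\mathbb G(f-u_Kf)\le r_qV_n+2^{-K}\sum_iw_i .
$$

Let $K\to\infty$ with $n$ fixed, and apply the same argument to $-\mathcal F$. Outside an event of probability at most $2e^{-q}$ we obtain

$$
\mathbb Ga_qf-r_qV_n\le\mathbb Gf\le\mathbb Gb_qf+r_qV_n\qquad\text{for all }f\in\mathcal F. \tag{2}
$$

Partition $\mathcal F$ according to the bracket assigned at level $q$. By (2), the oscillation of $\mathbb G$ on the cell with bracket $[a,b]$ is at most $\mathbb G(b-a)+2r_qV_n$.

*The finitely many widths.* Choose $C>0$ with $\limsup_n\Pr(V_n>C)\le0.1$. For $h\ge0$, Assumption L with $t=2$ gives

$$
\limsup_n\Pr(\mathbb Gh<-2C\|h\|)\le e^{-4}+0.1<\Phi(-1),
$$

where $\Phi$ is the standard normal distribution function. Hence $\sigma_h\le2C\|h\|$. Apply D⁺ and the normal tail bound to the $B_q$ widths $h=b-a$. The outer probability that some cell has oscillation above $2\epsilon$ then has limit superior at most

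$$
2e^{-q}+B_q\exp\Big(-\frac{4^q\epsilon^2}{8C^2}\Big)+\limsup_n\Pr(2r_qV_n>\epsilon).
$$

All three terms tend to zero as $q\to\infty$. The paths are bounded, because finitely many brackets cover $\mathcal F$, so Proposition 1 applies. □

**Remark:** The proof uses D⁺ only for linear combinations of members of $\mathcal F$ and for the widths of the brackets.

## 3. Assessing the assumptions

### 3.1. Examples of sufficient conditions

For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$. Together with $1+x\le e^x$, this gives, for $h\ge0$ and constants $c_i\ge0$,

$$
E\exp\Big(-\sum_ic_i\{h(X_i)-Ph\}\Big)\le\exp\Big(\tfrac12\|h\|^2\sum_ic_i^2\Big), \tag{3}
$$

as in [8]. We also use Chernoff's bound: if $Ee^{-\lambda Y}\le e^{\lambda^2v/2}$ for all $\lambda>0$, then $\Pr(Y<-t\sqrt{2v})\le e^{-t^2}$.

When $N=n$ and every unit is sampled, these two facts give L with $V_n=\sqrt2$, and D⁺ is the ordinary central limit theorem. So Theorem 3 and (3) form a complete proof of Ossiander's theorem. The same argument covers any design that ignores the population values.

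**Corollary 4.** *Suppose $(R_1,\dots,R_N)$ is independent of the population, and put $W_n=\sum_iw_i^2$. Then every function of positive variance has design effect $EW_n$. If this is bounded, L holds.*

*Suppose in addition that $\max_iw_i\to0$ in probability, and that $\mathbb Gf_0$ has a mean-zero normal limit for one $f_0\in L_2(P)$ of positive variance. Then D⁺ holds, so $\mathbb G$ converges weakly to a mean-zero Gaussian process on every class satisfying (1).*

*Proof.* Condition on the weights. This gives $\operatorname{var}[\mathbb Gf]=EW_n\cdot\operatorname{var}_Pf$. By (3) it also gives L with $V_n=\sqrt{2W_n}$.

The characteristic function $\psi$ of $f(X)-Pf$ satisfies $\log\psi(s)=-\tfrac12s^2\operatorname{var}_Pf+o(s^2)$ near zero. Since $W_n=O_p(1)$ and $\max_iw_i=o_p(1)$, bounded convergence gives

$$
Ee^{\mathrm is\mathbb Gf}=E\prod_i\psi(sw_i)=E\exp\big(-\tfrac12s^2W_n\operatorname{var}_Pf\big)+o(1).
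$$

Taking $f=f_0$ shows that $Ee^{-\lambda W_n}\to e^{-\lambda\tau}$ for all $\lambda\ge0$, where $\tau=\sigma_{f_0}^2/\operatorname{var}_Pf_0$. The same display then gives $\mathbb Gf\xrightarrow{d}N(0,\tau\operatorname{var}_Pf)$ for every $f$. □

Thus Lumley's statement is correct for designs that are independent of the population and have negligible weights, provided $\mathcal F_\delta$ contains a function of positive variance. Without such a function there is no design effect to bound. The closest earlier result is [15, Theorem 2]. For unbounded classes it also requires a condition linking the sum of the weights, their maximum, and moments of the envelope.

In the data examples of [7], design effects vary between functions, so the intended scope includes designs that depend on the population. The next result covers cluster designs of that kind, and allows $n/N\to0$.

**Proposition 5.** *Given the population, let the units be partitioned into clusters. Draw a first-stage sample of clusters such that, for every set $A$ of clusters,*

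$$
\Pr(\text{no cluster in }A\text{ is drawn})\le\prod_{c\in A}\Pr(c\text{ is not drawn}). \tag{4}
$$

*Subsample the drawn clusters independently, each by a design that does not depend on which other clusters were drawn. The partition and all these designs may depend on the population. If there is a constant $M$ such that $\sum_{i\in c}nR_i/(N\pi_i)\le M$ for every cluster $c$, then L holds.*

Condition (4) holds for Poisson sampling, for simple random sampling without replacement, and for independent use of these in any number of strata. More generally it holds for negatively associated first-stage indicators [6]. In an equal-probability design, $M$ is a bound on the number of units sampled per cluster, which is the first example in [7, Section 3.1].

*Proof.* Fix $h\ge0$, and write $E_d$ for expectation given the population. Put

$$
T_c=\sum_{i\in c}w_ih(X_i),\qquad \kappa=M/\sqrt n,\qquad \phi(x)=(1-e^{-\kappa x})/\kappa .
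$$

Since $\sum_{i\in c}w_i\le\kappa$, convexity gives $e^{-T_c}\le1-\sum_{i\in c}w_i\phi(h(X_i))$.

Given also the first stage, the $e^{-T_c}$ are independent, with means $\alpha_c+(1-\alpha_c)1\{c\text{ is not drawn}\}$. Here $\alpha_c\in[0,1]$ depends only on the population. Expand the product of these means and apply (4) to each term, a device used in [10]. Since $E_dw_i=\sqrt n/N$,

$$
E_de^{-\sum_cT_c}\le\prod_cE_de^{-T_c}\le\exp\Big(-\frac{\sqrt n}{N}\sum_i\phi(h(X_i))\Big).
$$

Average over the population using (3). Note that $n\le N$, and that $x-\kappa x^2/2\le\phi(x)\le x$ for $x\ge0$. Writing $\mathbb Hh=\sum_iw_ih(X_i)-\sqrt n\,Ph$, we obtain

$$
Ee^{-\mathbb Hh}\le\exp\{(M+1)\|h\|^2/2\}.
$$

In particular, $\mathbb H1$ has mean zero and $E|\mathbb H1|=2E(\mathbb H1)_-\le2e^{(M+1)/2}$. Finally, $\mathbb Gh=\mathbb Hh-(Ph)\mathbb H1$ and $0\le Ph\le\|h\|$. Chernoff's bound therefore gives L with $V_n=\sqrt{2(M+1)}+|\mathbb H1|$. □

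### 3.2. Comparison to design-effect bounds

With no condition on the design beyond design effects and finite-dimensional convergence, a theorem survives for much smaller classes. The argument is classical second-moment chaining, as in Pisier [11].

**Proposition 6.** *Suppose $\int_0^1\sqrt{N_{[]}(\epsilon)}\,d\epsilon<\infty$, and that the design effects on $\mathcal F_\delta$ are at most $\Delta$ for some $\delta>0$. If the finite-dimensional distributions of $\mathbb G$ on $\mathcal F$ have mean-zero Gaussian limits, then $\mathbb G$ converges weakly.*

*Proof.* Use the brackets from the proof of Theorem 3. Now $\sum_k2^{-k}\sqrt{B_k}<\infty$. Choose a representative of each level-$k$ cell, and let $p_kf$ represent the cell of $f$. Take $q$ with $5\cdot2^{-q}\le\delta$. For $K>q$, set $f_K=p_Kf$, and $f_k=p_kf_{k+1}$ for $q\le k<K$.

There are at most $B_{k+1}$ links $f_{k+1}-f_k$, each of norm at most $2^{-k}$. Bounding a maximum by the root of a sum of squares gives

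$$
E\max_f|\mathbb G(f_K-f_q)|\le\sum_{k\ge q}2^{-k}\sqrt{\Delta B_{k+1}} .
$$

This tends to zero as $q\to\infty$, uniformly in $n$ and $K$.

Let $D_K$ be the pointwise maximum of the level-$K$ bracket widths, so that $\|D_K\|\le2^{-K}\sqrt{B_K}\to0$. For fixed $n$,

$$
\sup_f|\mathbb G(f-f_K)|\le\sum_iw_i\{D_K(X_i)+2^{-K}\},
$$

which tends to zero in probability as $K\to\infty$.

If $f$ and $g$ share a level-$q$ cell, then $\|f_q-g_q\|\le5\cdot2^{-q}$. There are at most $B_q^2$ pairs of level-$q$ representatives this close. By Fatou's lemma, each of their increments has a normal limit with variance at most $25\Delta4^{-q}$. The probability that one of them exceeds $\epsilon$ in absolute value thus has limit superior at most $2B_q^2\exp\{-4^q\epsilon^2/(50\Delta)\}$.

Let $K\to\infty$, then $n\to\infty$, then $q\to\infty$, and apply Proposition 1. □

This covers $N_{[]}(\epsilon)=O(\epsilon^{-p})$ for every $p<2$. Theorem 2 shows that it fails at $p=2$.

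### 3.3. The pointwise limit assumption

Theorem 2 shows that L cannot be replaced by a design-effect bound, even under D⁺. The following example shows that D⁺ cannot be replaced by joint normality on $\mathcal F$, even under L.

Let $P=N(0,1)$ and $f_t(x)=tx+1\{x=t\}$ for $0\le t\le1$. The functions with $s\le t\le s+\eta$ lie in one bracket of size at most $\eta+\sqrt\eta$. So (1) holds, and $|x|+1$ is an envelope.

For $n\ge4$, put $m=\lfloor\sqrt n\rfloor$ and $N=n+m-2$. Draw a simple random sample of two of the first $m$ units, and take all the remaining units. This design is independent of the population. Two of the weights tend to $1/2$, and $W_n$ is nonrandom and tends to $3/2$. By Corollary 4, the design effects are bounded and L holds.

For each fixed $t$, $\mathbb Gf_t=t\sum_iw_iX_i$ almost surely, and $\sum_iw_iX_i\sim N(0,W_n)$. The finite-dimensional limits are therefore those of a Gaussian process with linear paths. But with probability at least $P[0,1]$, one of the two heavily weighted observations lies in $[0,1]$. The path then has a jump of height about $1/2$ at that observation, so weak convergence fails.

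This is a second counterexample to [7, Theorem 3]. It also shows that the condition on $\max_iw_i$ cannot be dropped from Corollary 4.

## 4. Summary

Bounded design effects do not imply a uniform central limit theorem under Ossiander's entropy condition, so we have not proved the statement in [7]. Its conclusion does hold, under the same entropy condition, given pointwise normality on $L_2(P)$ and a lower-tail bound for nonnegative functions. One monotone chain and a union bound prove this. The lower-tail bound follows from bounded design effects when the sample is independent of the population. It also holds for the cluster designs of Proposition 5, which have bounded cluster weights and a negatively dependent first stage. Designs that depend on the population and have unbounded cluster weights are not covered by either criterion.
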